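\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\sM{\mathtt{M}}
\def\sL{\mathtt{L}}
\def\sW{\mathtt{W}}
\def\expect{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\real{{\mathbb R}}
\def\integer{{\mathbb Z}}
\newcommand{\weak}{\Rightarrow}
\newcommand{\toP}{\stackrel{\Pr}{\rightarrow}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\mymax}[1]{#1_\vee}

\begin{document}

\title{Extreme Values in Closed Networks via Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a closed product-form network with $m$ customers, an infinite-server node and $n$ equally utilized single-server queues, we give short proofs of the two limit theorems of Jelenkovi\'c and Mom\v cilovi\'c on the longest queue. Their main theorem states that the maximum grows as an explicit multiple of $\ln n$ when $n\to\infty$, $n=O(m)$, and the customer pool is the bottleneck. We bound both tails of the maximum by ratios of partition functions, by removing or adding a block of customers at one queue, and read off these ratios from a three-term recurrence. No large-deviation, local limit or second-moment estimate is needed. The second theorem, on a fixed number of saturated queues, follows by bounded convergence. The method also proves the two non-homogeneous versions that were stated without proof, for finitely many fixed utilization ratios and for a fixed number of bottlenecks separated from the other queues by a utilization gap.
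\end{abstract}

\keywords{Closed network, product-form solution, extreme values, partition function}


\maketitle

\section{Introduction}

A finite population that circulates between a common pool and a collection of servers is a standard model of computer, communication and vehicle-sharing systems; see~\cite{ADW13,JKM22} for references. In cell biology, the same closed network describes filaments that compete for a limited supply of monomers~\cite{MLH17}. A bundle of filaments is as long as its longest member, which leads to the question of how the longest queue behaves in a large network.

Jelenkovi\'c and Mom\v cilovi\'c~\cite{JM25} answered this question for $n$ equally utilized queues, building on the analysis of a single queue in~\cite{JKM22}. In their main theorem (Theorem~\ref{thm:disc} below), $n$ grows at most linearly with the number of customers~$m$, and the pool is the bottleneck. The maximum is then asymptotic to $\ln n/\ln\eta$, where $\eta$ solves a quadratic equation. In their second theorem (Theorem~\ref{thm:cont}), $n$ is fixed and the queues are saturated; the scaled queue lengths then become uniform on a simplex.

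The proof of the main theorem in~\cite{JM25}, the only earlier one known to us, conditions on the total number of queued customers. That total is localized by Stirling's formula and the minimization of a rate function, separately in each regime. The conditional maximum is then estimated by a local limit theorem for negative binomial sums and a truncated second-moment argument. The conditional problem is that of the fullest box in a random allocation, a subject surveyed in~\cite{Jan12}.

In this paper, we compare the network with the ones that have $k$ fewer and $k$ more customers. If $Z_j$ is the partition function for $j$ customers and $\mymax{L}$ is the length of the longest queue, then
\begin{equation}
\Pr[\mymax{L}\geq k]\leq n\,\frac{Z_{m-k}}{Z_m}
\qquad\text{and}\qquad
\Pr[\mymax{L}<k]\leq \frac1n\,\frac{Z_{m+k}}{Z_m}. \label{eq:tails}
\end{equation}
The first inequality is the union bound. The second holds because a state in which all queues are shorter than $k$ can receive a block of $k$ new customers in $n$ ways, and the result reveals which queue received the block. A three-term recurrence shows that $Z_j/Z_{j-1}\to\eta$ for $j$ near $m$. Hence, the two bounds are roughly $n\eta^{-k}$ and its reciprocal, and Theorem~\ref{thm:disc} follows. This argument uses none of the estimates listed above and treats both regimes of the theorem at once. We also give a short proof of Theorem~\ref{thm:cont}, and we prove the non-homogeneous Theorems~\ref{thm:3} and~\ref{thm:4}, which are stated in~\cite{JM25} without proof.

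Several ingredients are classical. Queue-length tails were expressed as ratios of partition functions by Buzen~\cite{Buz73}, and generating functions of partition functions are a standard tool. Extracting a ratio limit from a recurrence goes back to Poincar\'e; see~\cite{KVA99} for coefficients that depend on a large parameter. The limit of $Z_m/Z_{m-1}$ itself is equivalent to the limit of the utilization, which was found in~\cite{JKM22} by large deviations. The second inequality in~\eqref{eq:tails} is a one-to-many mapping (switching) argument of a kind common in combinatorics; we have not seen it applied to this problem. Everything we need from these sources is proved below.

Section~\ref{sec:model} introduces the network and the shift identity. Section~\ref{sec:prelim} states the preliminary results, from which the two main theorems are deduced in Section~\ref{sec:main}. Unequal utilizations are treated in Section~\ref{sec:nonhomogen}. Section~\ref{sec:cr} concludes, and Section~\ref{sec:proofs} collects the remaining proofs.

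\section{Model \& Approach}
\label{sec:model}

The network has $m$ customers, one infinite-server node with service rate $\lambda$, and $n$ single-server queues with service rates $\mu_1,\ldots,\mu_n$. Service times are independent and exponential. A customer moves from the infinite-server node to queue $i$ with probability $p_i>0$ and returns after being served there. Until Section~\ref{sec:nonhomogen}, we assume that $\kappa=\mu_i/(p_i\lambda)$ does not depend on $i$. The stationary vector of queue lengths $L=(L_1,\ldots,L_n)$ has the product-form distribution~\cite[eq.~(1)]{JM25}, which we write as
\begin{equation}
\Pr[L=l]=\frac{w_m(l)}{Z_m},\qquad
w_j(l):=\frac{\kappa^{j-|l|}}{(j-|l|)!},\qquad
Z_j:=\sum_{l\in\integer_0^n}w_j(l). \label{eq:prod}
\end{equation}
Here $\integer_0^n:=\{0,1,\ldots\}^n$, $|l|:=l_1+\cdots+l_n$, and $w_j(l):=0$ when $|l|>j$. Thus $Z_j>0$ for $j\geq0$ and $Z_j=0$ for $j<0$. Summing over $j-|l|,l_1,\ldots,l_n$ separately gives
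\begin{equation}
G(z):=\sum_{j\geq0}Z_jz^j=e^{\kappa z}(1-z)^{-n}. \label{eq:gf}
\end{equation}

Our approach is to vary the population $j$ while keeping $n$ and $\kappa$ unchanged. A weight depends only on the number of customers at the infinite-server node, so placing new customers in the single-server queues does not alter it:
\begin{equation}
w_{j+|x|}(l+x)=w_j(l),\qquad l,x\in\integer_0^n,\quad j\in\integer. \label{eq:shift}
\end{equation}
Taking $j=m-|x|$ and summing over $l$ yields the joint version of Buzen's formula,
\begin{equation}
\Pr[L\geq x]=\frac{Z_{m-|x|}}{Z_m},\qquad x\in\integer_0^n. \label{eq:joint}
\end{equation}

We follow the notation of~\cite{JM25}. Vector inequalities are componentwise, $\mymax{x}:=\max_i x_i$, $\real_0^n:=[0,\infty)^n$, and $H_k(n):=\sum_{i=1}^n i^{-k}$. The parameters $n$ and $\kappa$ may depend on $m$, and limits are taken as $m\to\infty$ unless stated otherwise. Limits denoted by a bar are finite, and $f\gg g$ means $g/f\to0$.

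\section{Preliminary Results: Shifts and Ratios}
\label{sec:prelim}

Two lemmas suffice for the main theorem. The first one is valid for all values of the parameters.

\begin{lemma}[Shift] \label{lemma:shift}
Both inequalities in~\eqref{eq:tails} hold for every integer $k\geq1$.
\end{lemma}

\begin{proof} See Section~\ref{sec:prelimproof}.
\end{proof}

The second lemma evaluates the ratios in~\eqref{eq:tails}.

\begin{lemma}[Ratio] \label{lemma:ratio}
Let $\kappa/m\to\bar\kappa\geq0$ and $n/m\to\bar n\geq0$, where $\bar n>0$ or $\bar\kappa>1$. Let $\eta$ be the solution in $(1,\infty)$ of
\begin{equation}
\eta^2-\eta(\bar n+\bar\kappa+1)+\bar\kappa=0. \label{eq:eta}
\end{equation}
Then, for integers $k$ with $m\gg k\gg1$,
\begin{equation}
\frac{Z_{m\pm k}}{Z_m}=\eta^{\pm k+o(k)}. \label{eq:ratio}
\end{equation}
\end{lemma}

\begin{remark} \label{rm:root}
There is exactly one such solution. For $\bar n>0$, the quadratic is negative at $1$. For $\bar n=0$, its roots are $1$ and $\bar\kappa$, so that $\eta=\bar\kappa$.
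\end{remark}

\begin{proof} See Section~\ref{sec:prelimproof}.
\end{proof}

For a fixed number of queues, we also need classical facts about the longest piece of a randomly divided interval (see~\cite{Dar53} and~\cite[Proposition~2]{JM25}). They are not used for Theorem~\ref{thm:disc}.

\begin{proposition} \label{pr:simplex}
If $X$ is uniform on $\Delta^n:=\{x\in\real_0^n:\,|x|=1\}$, then
\[
n\,\expect\mymax{X}=H_1(n),\qquad n^2\var(\mymax{X})=\frac{nH_2(n)-H_1^2(n)}{n+1},
\]
and $\Pr[n\mymax{X}\leq x+\ln n]\to e^{-e^{-x}}$, as $n\to\infty$, for every $x\in\real$.
\end{proposition}

\begin{proof} See Section~\ref{sec:prelimproof}.
\end{proof}

\section{Main Results}
\label{sec:main}

We begin with~\cite[Theorem~1]{JM25}, to which the proof adds a rate of convergence.

\begin{theorem} \label{thm:disc}
Suppose that $\kappa/m\to\bar\kappa\geq0$ and that one of the following holds:
\begin{itemize}
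\item $\bar\kappa>1$ and $m\gg n\gg1$, in which case $\eta:=\bar\kappa$;
\item $n/m\to\bar n>0$, in which case $\eta>1$ is defined by~\eqref{eq:eta}.
\end{itemize}
Then
\[
\frac{\ln\eta}{\ln n}\,\mymax{L}\toP1.
\]
More precisely, for fixed $\epsilon\in(0,1)$, the left-hand side differs from $1$ by more than $\epsilon$ with probability at most $n^{-\epsilon+o(1)}$.
\end{theorem}

\begin{proof}
By Remark~\ref{rm:root}, Lemma~\ref{lemma:ratio} applies in both cases. Let $u:=\ln n/\ln\eta$ and $k_\pm:=\ceil{(1\pm\epsilon)u}$. Since $n\to\infty$ and $n=O(m)$, we have $m\gg k_\pm\gg1$. Lemmas~\ref{lemma:shift} and~\ref{lemma:ratio} give
\begin{align*}
\Pr[\mymax{L}\geq(1+\epsilon)u]&=\Pr[\mymax{L}\geq k_+]\leq n\,\eta^{-k_++o(u)}=n^{-\epsilon+o(1)},\\
\Pr[\mymax{L}<(1-\epsilon)u]&=\Pr[\mymax{L}<k_-]\leq n^{-1}\eta^{k_-+o(u)}=n^{-\epsilon+o(1)}. \qedhere
\end{align*}
\end{proof}

The next result is~\cite[Theorem~2]{JM25}. Here the queue lengths are of order $m$, and we evaluate the ratio in~\eqref{eq:joint} by the Poisson representation of the partition function from~\cite{MLH17,JKM22}.

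\begin{theorem} \label{thm:cont}
Suppose that $\kappa/m\to\bar\kappa<1$ and that $n$ is fixed. Let $X$ be uniform on $\Delta^n$. Then $(m-\kappa)^{-1}L\weak X$, and each moment of $(m-\kappa)^{-1}\mymax{L}$ tends to the corresponding moment of $\mymax{X}$. In particular,
\[
\frac{n}{m-\kappa}\,\expect\mymax{L}\to H_1(n),\qquad
\frac{n^2}{(m-\kappa)^2}\var(\mymax{L})\to\frac{nH_2(n)-H_1^2(n)}{n+1}.
\]
Furthermore, for $x\in\real$ and $n\geq2$,
\begin{equation}
\lim_{m\to\infty}\Pr\left[\frac{n}{m-\kappa}\,\mymax{L}\leq x+\ln n\right]=\Pr[n\mymax{X}\leq x+\ln n], \label{eq:gumbel}
\end{equation}
and this quantity tends to $e^{-e^{-x}}$, as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $\sM$ be Poisson with mean $\kappa$, and let $d:=m-\kappa$, so that $d/m\to1-\bar\kappa>0$. Write $F(t):=\binom{t+n-1}{n-1}$ for integers $t\geq0$, and $F(t):=0$ for $t<0$. By~\eqref{eq:gf}, $Z_j=e^\kappa\,\expect F(j-\sM)$. Fix $x\in\real_0^n$ with $|x|\neq1$, and put $s:=\sum_i\ceil{dx_i}$. Then~\eqref{eq:joint} reads
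\begin{equation}
\Pr[L\geq dx]=\frac{\expect F(m-s-\sM)}{\expect F(m-\sM)}. \label{eq:rep}
\end{equation}
Since $\var(\sM)=O(m)$, Chebyshev's inequality gives $(m-s-\sM)/d\toP1-|x|$. Therefore
\[
\frac{(n-1)!}{d^{n-1}}\,F(m-s-\sM)\toP(1-|x|)^{n-1}\ind{|x|<1}.
\]
The left-hand side is at most $((m+n)/d)^{n-1}=O(1)$, so its expectation has the same limit. The case $x=0$ handles the denominator in~\eqref{eq:rep}, and we obtain
\[
\Pr[L\geq dx]\to(1-|x|)^{n-1}\ind{|x|<1}=\Pr[X\geq x].
\]
The equality holds because $\{y\in\Delta^n:\,y\geq x\}$ is $x+(1-|x|)\Delta^n$ for $|x|<1$ and is empty for $|x|>1$. The joint tails thus converge on a dense set, which proves $L/d\weak X$.

It follows that $\mymax{L}/d\weak\mymax{X}$. The moments converge because $\mymax{L}/d\leq m/d=O(1)$, and~\eqref{eq:gumbel} holds because $\mymax{X}$ has no atoms for $n\geq2$. Proposition~\ref{pr:simplex} supplies the explicit limits.
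\end{proof}

\section{Non-Homogeneous Network}
\label{sec:nonhomogen}

This section is not needed for the preceding results. Allow $\kappa_i:=\mu_i/(p_i\lambda)$ to depend on $i$, and label the queues so that $\kappa_1=\cdots=\kappa_{n_1}<\kappa_{n_1+1}\leq\cdots\leq\kappa_n$. Set
\[
a_i:=\kappa_1/\kappa_i\in(0,1],\qquad N_k:=\sum_{i=1}^n a_i^k.
\]
The stationary distribution is still $w_m(l)/Z_m$, where now
\begin{equation}
w_j(l)=\frac{\kappa_1^{j-|l|}}{(j-|l|)!}\prod_{i=1}^n a_i^{l_i},\qquad
G(z)=e^{\kappa_1z}\prod_{i=1}^n(1-a_iz)^{-1}. \label{eq:gf2}
\end{equation}
The right-hand sides of~\eqref{eq:shift} and~\eqref{eq:joint} acquire the factor $\prod_i a_i^{x_i}$. Accordingly, in both sums over $i$ in the proof of Lemma~\ref{lemma:shift}, the $i$th term is multiplied by $a_i^k$, and
\begin{equation}
\Pr[\mymax{L}\geq k]\leq N_k\,\frac{Z_{m-k}}{Z_m},\qquad
\Pr[\mymax{L}<k]\leq\frac1{N_k}\,\frac{Z_{m+k}}{Z_m}. \label{eq:tails2}
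\end{equation}
As in~\cite{JM25}, we introduce $\sW:=\sM+\sum_{i>n_1}\sL_i$, a sum of independent variables in which $\sM$ is Poisson with mean $\kappa_1$ and $\sL_i$ is geometric with $\Pr[\sL_i\geq k]=a_i^k$, $k=0,1,\ldots$

The following lemma takes the place of Lemma~\ref{lemma:ratio}.

\begin{lemma} \label{lemma:ratio2}
Suppose that each $a_i$ is one of the fixed numbers $1=\varrho_1>\cdots>\varrho_q>0$, and that $\varrho_s$ occurs $n_s$ times. Let $\kappa_1/m\to\bar\kappa_1$ and $n_s/m\to\bar n_s$ for all $s$, where
\[
\bar n_1>0\qquad\text{or}\qquad\bar\kappa_1+\sum_{s=2}^q\frac{\bar n_s\varrho_s}{1-\varrho_s}>1.
\]
Then~\eqref{eq:ratio} holds for $m\gg k\gg1$, with $\eta$ the unique solution in $(1,\infty)$ of
\begin{equation}
\frac{\bar\kappa_1}{\eta}+\sum_{s=1}^q\frac{\bar n_s\varrho_s}{\eta-\varrho_s}=1. \label{eq:eta2}
\end{equation}
\end{lemma}

\begin{proof} See Section~\ref{sec:ratioproof}.
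\end{proof}

\begin{theorem} \label{thm:3}
Under the assumptions of Lemma~\ref{lemma:ratio2}, if $n_1\to\infty$, then
\[
\frac{\mymax{L}}{u}\toP1,\qquad\text{where}\quad u:=\max_{s:\,n_s\geq1}\frac{\ln n_s}{\ln\eta-\ln\varrho_s}.
\]
If $\bar n_1>0$, then $u$ can be replaced by $\ln n_1/\ln\eta$.
\end{theorem}

\begin{remark}
This yields~\cite[Theorem~3]{JM25}, which is phrased in terms of $\lim m^{-1}\expect\sW$ and $\Lambda(\theta):=\lim m^{-1}\ln\expect e^{-\theta\sW}$. Under our assumptions,
\[
\Lambda(\theta)=\bar\kappa_1(e^{-\theta}-1)+\sum_{s=2}^q\bar n_s\ln\frac{1-\varrho_s}{1-\varrho_se^{-\theta}}.
\]
Thus~\eqref{eq:eta2} is their equation $\Lambda'(\ln\eta)-\bar n_1/(\eta-1)=-1$, and the second alternative in Lemma~\ref{lemma:ratio2} is their condition $\lim m^{-1}\expect\sW>1$. If only $\bar n_1$, $\Lambda$ and $\lim m^{-1}\expect\sW$ are assumed to exist, then $\kappa_1/m$ and all $n_s/m$ are bounded. Every subsequence then has a further subsequence to which Theorem~\ref{thm:3} applies, always with the same $\eta$.
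\end{remark}

\begin{proof}
By the definition of $u$, $\max_s n_s(\varrho_s/\eta)^u=1$. Hence $N_k\eta^{-k}=\sum_s n_s(\varrho_s/\eta)^k$ is at most $q\eta^{u-k}$ for $k\geq u$, and at least $\eta^{u-k}$ for $k\leq u$. Also, $u\to\infty$ and $u=O(\ln m)$. For $\epsilon\in(0,1)$, apply~\eqref{eq:tails2} and Lemma~\ref{lemma:ratio2} with $k=\ceil{(1\pm\epsilon)u}$ to obtain
\[
\Pr[|\mymax{L}-u|>\epsilon u]\leq\eta^{-\epsilon u+o(u)}\to0.
\]
If $\bar n_1>0$, then $n_s=O(n_1)$ for all $s$, and so $u=\ln n_1/\ln\eta+O(1)$.
\end{proof}

The last result is~\cite[Theorem~4]{JM25}. The total number of queues may grow with $m$.

\begin{theorem} \label{thm:4}
Suppose that $n_1$ is fixed, that $a_i\leq a$ for all $i>n_1$ and a fixed $a\in(0,1)$, and that $m^{-1}\expect\sW$ has a limit smaller than $1$. Then $(m-\expect\sW)^{-1}(L_1,\ldots,L_{n_1})\weak X$, where $X$ is uniform on $\Delta^{n_1}$. All conclusions of Theorem~\ref{thm:cont} about $\mymax{L}$ hold for the maximum over all queues, with $n_1$ and $\expect\sW$ in place of $n$ and $\kappa$.
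\end{theorem}

\begin{proof}
By~\eqref{eq:gf2}, $G(z)$ is a constant multiple of $(1-z)^{-n_1}\expect z^{\sW}$. Therefore~\eqref{eq:rep} holds for $(L_1,\ldots,L_{n_1})$, with $n_1$ and $\sW$ in place of $n$ and $\sM$, and with $d:=m-\expect\sW$. Since
\[
\var(\sW)=\kappa_1+\sum_{i>n_1}\frac{a_i}{(1-a_i)^2}\leq\frac{\expect\sW}{1-a}=O(m),
\]
the argument following~\eqref{eq:rep} gives the weak limit. For the other queues, note that $\Pr[L_i\geq k]=a_i^k\,\Pr[L_1\geq k]\leq a_i^k$. Hence, for $\epsilon>0$ and $k=\ceil{\epsilon d}$,
\[
\Pr[L_i\geq\epsilon d\text{ for some }i>n_1]\leq a^{k-1}\sum_{i>n_1}a_i\leq a^{k-1}\expect\sW\to0.
\]
Thus $\mymax{L}/d\weak\mymax{X}$, and the last paragraph of the proof of Theorem~\ref{thm:cont} applies.
\end{proof}

\section{Concluding Remarks}
\label{sec:cr}

A lower bound on a maximum is usually obtained by showing that the variables are nearly independent or negatively correlated. Lemma~\ref{lemma:shift} avoids this step: the lower tail is controlled by the network with more customers, just as the upper tail is controlled by the network with fewer. By~\eqref{eq:joint}, $Z_{j-1}/Z_j$ is the utilization of a queue when the population is $j$. Theorem~\ref{thm:disc} therefore depends only on the utilization at populations close to $m$.

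The proof of Lemma~\ref{lemma:shift} uses only~\eqref{eq:shift}, so it remains valid when the hub has arbitrary positive load-dependent service rates. The infinite-server form enters through Lemma~\ref{lemma:ratio}, where the quadratic~\eqref{eq:eta} appears as a fixed-point equation. As in~\cite{JM25}, the limit theorems for the homogeneous network do not cover $m\gg n\gg1$ with $\bar\kappa\leq1$, where~\eqref{eq:eta} has no root above $1$.

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminary Results}
\label{sec:prelimproof}

The first two proofs below complete the proof of Theorem~\ref{thm:disc}, and the third completes that of Theorem~\ref{thm:cont}.

\begin{proof}[Proof of Lemma~\ref{lemma:shift}]
By~\eqref{eq:joint}, $\Pr[\mymax{L}\geq k]\leq\sum_{i=1}^n\Pr[L_i\geq k]=nZ_{m-k}/Z_m$.

Next, let $B:=\{0,\ldots,k-1\}^n$, and let $e_i$ be the $i$th unit vector. The sets $B+ke_i$ are disjoint, since a point of $B+ke_i$ has its $i$th coordinate, and no other, at least $k$. Therefore, by~\eqref{eq:shift},
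\[
Z_{m+k}\geq\sum_{i=1}^n\sum_{l\in B}w_{m+k}(l+ke_i)=\sum_{i=1}^n\sum_{l\in B}w_m(l)=nZ_m\,\Pr[\mymax{L}<k]. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:ratio}]
Let $r_j:=Z_j/Z_{j-1}$. By~\eqref{eq:gf}, $G'=\kappa G+nG/(1-z)$. For $j\geq2$, the coefficients of $z^{j-2}$ give $(j-1)Z_{j-1}\geq\kappa Z_{j-2}$, and hence $\kappa/(jr_{j-1})\leq1$. After multiplication by $1-z$, the coefficients of $z^{j-1}$ give $jZ_j=(j-1+n+\kappa)Z_{j-1}-\kappa Z_{j-2}$, that is,
\[
r_j=\frac{j-1+n+\kappa}{j}-\frac{\kappa}{jr_{j-1}}.
\]
The following estimates are uniform over $|j-m|\leq2k$. The last display shows that $0<r_j=O(1)$, while~\eqref{eq:eta}, divided by $\eta$, shows that
\[
\eta=\frac{j-1+n+\kappa}{j}-\frac{\kappa}{j\eta}+o(1).
\]
Subtracting, we find
\[
|r_j-\eta|\leq\frac{\kappa}{jr_{j-1}}\cdot\frac{|r_{j-1}-\eta|}{\eta}+o(1)\leq\frac{|r_{j-1}-\eta|}{\eta}+o(1).
\]
Since $\eta>1$, iterating $k$ times yields $|r_j-\eta|\leq O(\eta^{-k})+o(1)\to0$, uniformly over $|j-m|\leq k$. Each of $Z_{m+k}/Z_m$ and $Z_m/Z_{m-k}$ is a product of $k$ such ratios, which proves~\eqref{eq:ratio}.
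\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:simplex}]
We use the standard exponential representation. Let $Y_1,\ldots,Y_n$ be independent unit exponentials. Their joint density depends only on $|y|$, so $X:=Y/|Y|$ is uniform on $\Delta^n$ and independent of $|Y|$. By the memoryless property, $\mymax{Y}$ is distributed as $\sum_iY_i/i$, which has mean $H_1(n)$ and variance $H_2(n)$. Taking the first two moments in $\mymax{Y}=|Y|\mymax{X}$ gives
\[
H_1(n)=n\,\expect\mymax{X},\qquad H_1^2(n)+H_2(n)=n(n+1)\,\expect\mymax{X}^2,
\]
and the two formulas follow. Finally, as $n\to\infty$, we have $\Pr[\mymax{Y}\leq x+\ln n]=(1-e^{-x}/n)^n\to e^{-e^{-x}}$, while $n\mymax{X}-\mymax{Y}\toP0$ because
\[
\expect\bigl|n\mymax{X}-\mymax{Y}\bigr|=\expect\bigl|n-|Y|\bigr|\;\expect\mymax{X}\leq\frac{H_1(n)}{\sqrt n}\to0. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:ratio2}}
\label{sec:ratioproof}

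Here we replace the recurrence by the conservation of customers and the monotonicity of the utilization in the population. The first is used in~\cite{JKM22} to verify the quadratic equation. Bounding mean queue lengths by geometric sums, as we do next, is familiar from performance analysis; see~\cite{CMS08}.

\begin{proof}
Let $v_j:=Z_{j-1}/Z_j$ for $j\geq0$. This is the utilization of queue $1$ at population $j$, so $v_j\in[0,1]$.

We first check that $v_j$ is nondecreasing in $j$, an instance of the fact that convolution preserves log-concavity~\cite{Hog74}. Let $(c_j)_{j\geq0}$ be a positive sequence, extended by zero to $j<0$, with $c_{j-1}/c_j$ nondecreasing. The sequence $\kappa_1^j/j!$ is one such. Multiplying the generating function by $(1-a_iz)^{-1}$ produces $b_j=c_j+a_ib_{j-1}$. Each term of $b_j/c_j=\sum_{t\geq0}a_i^tc_{j-t}/c_j$ is nondecreasing in $j$, and hence so is $a_ib_{j-1}/b_j=1-c_j/b_j$. Applying this to each factor in~\eqref{eq:gf2} proves the claim.

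Next, \eqref{eq:gf2} gives $zG'=(\kappa_1z+\sum_{t\geq1}N_tz^t)G$, and comparing coefficients gives the conservation law
\[
j=\kappa_1v_j+\sum_{t=1}^jN_t\,v_jv_{j-1}\cdots v_{j-t+1}.
\]
Use this identity at $j+K$ and at $j$, for a fixed integer $K\geq1$. By monotonicity,
\begin{equation}
\kappa_1v_j+\sum_{t=1}^KN_tv_j^t-K\leq j\leq\kappa_1v_j+\sum_{t=1}^\infty N_tv_j^t. \label{eq:sandwich}
\end{equation}
Define $\Psi:[0,1]\to[0,\infty]$ by
\[
\Psi(x):=\bar\kappa_1x+\sum_{t=1}^\infty\sum_{s=1}^q\bar n_s(\varrho_sx)^t.
\]
We have $\Psi(0)=0$ and, by assumption, $\Psi(1)>1$. As $\Psi$ is continuous and strictly increasing, there is a unique $\eta>1$ with $\Psi(1/\eta)=1$, and this equation is~\eqref{eq:eta2}.

Now let $j/m\to1$, and let $v$ be a subsequential limit of $v_j$. Divide~\eqref{eq:sandwich} by $m$. Letting $m\to\infty$ along the subsequence and then $K\to\infty$ in the first inequality gives $\Psi(v)\leq1$, so that $v<1$. Because $N_t/m\leq n/m=O(1)$, dominated convergence then applies to the second inequality and gives $\Psi(v)\geq1$. Hence $v_j\to1/\eta$ for every such sequence $j$, and therefore uniformly over $|j-m|\leq k$. Multiplying $k$ consecutive ratios proves~\eqref{eq:ratio}.
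\end{proof}

\end{document}
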